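# EXACT MINIMAX CLASSIFICATION OF LOCATION SHIFTS FROM ONE TRAINING VECTOR PER POPULATION

Claude

*Autonomous unpublished manuscript*

Two populations of $p$-vectors have independent components and differ by location shifts of either sign. Each component has its own unknown continuous distribution, with no restriction on center, scale or tails. Given one training vector per population, we find the exact minimax classification error for every $p$ and every profile of lower bounds on the strengths of the shifts. One rule, with no tuning parameter, attains it in all cases: find the closest two of the three values in each component, and take a vote. In the same setting, every nearest-neighbor classifier based on a fixed distance has worst-case error at least $\frac12-o(1)$ when the shifts are sparse, even where the error of the vote tends to zero. When at most a quarter of the components are required to reach a common strength, no fixed number of additional training vectors improves the classification boundary.

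**1. Introduction.** When dimension is large, a single training vector from each population can be enough for accurate classification. Chan and Hall [3] proposed a robust method for this setting, in which the nearest-neighbor rule is applied to zero–one data obtained by thresholding. In their model about $p^{1-\beta}$ components are shifted upwards, by an amount that the noise exceeds in an average of $p^{1-r}$ components. The boundary for their method is $r=2\beta-1$. The marginal distributions may be unknown, heavy-tailed and different from one another.

A common threshold nevertheless presupposes that the components are measured on comparable scales. Standardization is not available, since a component's scale cannot be reliably estimated from three values. Moreover, optimality is discussed in [3] only for identically distributed components from two parametric families. How much accuracy is attainable if the marginal distributions are entirely unrelated?

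For independent components and location shifts of either sign, we answer this question exactly. Define the strength of a shift $\mu$ to be the largest probability that the noise assigns to an interval of length $|\mu|/2$. Given lower bounds $\delta_1,\ldots,\delta_p$ on the strengths, in unknown order, the minimax error with one training vector per population is an explicit tail probability for a sum of three-valued random variables. If $p^{-1/2}\sum_k\delta_k^3\to c$, it converges to $\Phi(-c\sqrt{3/2})$, where $\Phi$ is the standard normal distribution function. The optimal rule does not depend on the $\delta_k$'s. It rests on an identity which shows that, if one of three independent draws from a continuous distribution is shifted, the two unshifted draws form the closest pair with probability at least $\frac13$.

We also show that this performance is beyond nearest-neighbor methods. With one training vector per population and $\sum_k\delta_k^3=o(p)$, no distance chosen before seeing the data does asymptotically better, in the worst case, than a coin toss. The obstruction is that a distance ranks candidates transitively. Two further results treat larger fixed training samples, and a thresholded vote that attains the line $r=2\beta-1$ in a two-sided analog of the model in [3].

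Earlier classification boundaries for small samples include those of Hall, Pittelkow and Ghosh [6] and of Ingster, Pouet and Tsybakov [7]. The sharp results in [7] are asymptotic and concern identically distributed noise. Shahrivari and Zlatanov [12] study consistency from one training vector per class when components are independent but not identically distributed. Closest to our problem is the work of Bleakley and Ramdas [1], who show that the nearest-neighbor rule can be worse than chance, and construct kernel and order rules that beat chance for any two distinct distributions. Those guarantees concern the average of the two error rates. For votes to accumulate over components, a margin is needed under each population separately, and in our setting it must be free of units.

The closest pair in a sample of three is a classical subject; see Seth [11], Lieblein [9] and, for contaminated samples, Willke [13]. We are not aware of an earlier statement of the identity or of its minimax property. Our lower bounds use the nearly invariant priors of Hunt–Stein theory ([8], Chapter 8). They also borrow from the game of googol [5] the idea of randomizing scale so that numerical values reveal little beyond their order. The nearest-neighbor bound uses Condorcet cycles, the realization of tournaments by majorities [10], and a counting argument of Erdős and Moon [4].

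## 2. Methodology.

2.1. *Shifts and their strengths.* We observe independent $p$-vectors $X_1,\ldots,X_m$, $Y_1,\ldots,Y_n$ and $Z$. The $X_i$'s and $Y_j$'s come from the $X$ and $Y$ populations, and $Z$ comes from one of the two. Except in Section 3.7, a *model* is specified as follows:

(2.1) the components of each vector are independent; $X^{(k)}$ has a continuous distribution $F_k$; and $Y^{(k)}$ is distributed as $X^{(k)}+\mu_k$, where $\mu_k\in\mathbb R$.

A classifier has two error rates, one for each origin of $Z$. We write err for their average. The *strength* of component $k$ is $s_k=s(F_k,\mu_k)$, where

$$s(F,\mu)=\sup_x F\big[x,\,x+\tfrac12|\mu|\big]. \tag{2.2}$$

Strength is free of units and needs no moments. Within a factor of 2, it is the greatest separation that thresholding can produce, since

$$s_k\le\sup_t\big|P(Y^{(k)}>t)-P(X^{(k)}>t)\big|\le 2s_k .$$

2.2. *The closest-pair classifier.* Take $m=n=1$ and drop the subscripts on $X$ and $Y$. Among three real numbers, call the one outside the closest pair *isolated*. Ties have probability zero. Put $V_k=1$, $-1$ or $0$ according as the isolated member of $X^{(k)},Y^{(k)},Z^{(k)}$ is $Y^{(k)}$, $X^{(k)}$ or $Z^{(k)}$, and let $T=\sum_kV_k$. The classifier is:

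(2.3) assign $Z$ to the $X$ population if $T>0$ and to the $Y$ population if $T<0$, and toss a fair coin if $T=0$.

Thus a component votes for a training vector only when that vector and $Z$ are each other's nearest neighbors in that component. The rule takes $O(p)$ operations and is unchanged by separate affine transformations of the components.

2.3. *Empirical thresholding.* If most components vary little relative to the shifts, their votes can be suppressed. Let $R_k$ be the range of $X^{(k)},Y^{(k)},Z^{(k)}$, and put

$$T(t)=\sum_k V_k\,I(R_k>t),\qquad S(t)^2=\sum_k I(R_k>t).$$

We select the threshold by the device of [3]:

(2.4) let $\theta$ be the least $t\ge0$ for which $|T(t)|>S(t)\log p$, with $\theta=0$ if there is none, and apply (2.3) to $T(\theta)$.

The least value is attained because $T(t)$ and $S(t)$ are right-continuous step functions.

2.4. *Example where ordinary nearest-neighbor voting fails.* It may seem more natural to let each component vote for whichever of $X^{(k)}$ and $Y^{(k)}$ is nearer to $Z^{(k)}$. Suppose $Z$ is from the $X$ population. Such a vote is right if $Y^{(k)}$ is isolated, and wrong if $Y^{(k)}$ is the middle value. In the remaining case it is right with probability $\frac12$, by exchangeability of $X^{(k)}$ and $Z^{(k)}$.

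Let every $F_k$ be standard exponential, and let every shift equal $\mu=\log(4/3)$. Then $Y^{(k)}$ is the middle value with probability $e^{-\mu}-\frac23e^{-2\mu}=\frac38$. The two gaps in an exponential sample of three have joint density at most 2. Hence, by Theorem 1 below, $Y^{(k)}$ is isolated with probability at most $(1+\mu^2)/3<\frac38$. The majority therefore misclassifies $Z$ with probability tending to 1 as $p\to\infty$.

## 3. Theoretical properties.

3.1. *Summary.* For $\delta=(\delta_1,\ldots,\delta_p)\in[0,1]^p$, let $\mathcal C(\delta)$ be the class of models (2.1) in which $s_k\ge\delta_{\sigma(k)}$ for all $k$, for some permutation $\sigma$. Sparse problems correspond to profiles $\delta$ with many zeros. Put

$$\Delta=\sum_{k=1}^p\delta_k^3 .$$

Section 3.2 gives the distribution of a vote, and Section 3.3 the minimax error over $\mathcal C(\delta)$. Sections 3.4–3.7 treat nearest-neighbor rules, larger samples, thresholding and dependence. Proofs are in Section 4. The lower bounds use distributions spread over a very wide range of scales, and we make no claim of optimality for classes in which that range is restricted.

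3.2. *Distribution of a vote.*

THEOREM 1. *Let $U_1,U_2,U_3$ be independent with continuous distribution $F$, and have order statistics $U_{(1)}<U_{(2)}<U_{(3)}$. If $\mu\ge0$, then*

$$P\big(U_1+\mu\text{ is isolated among }U_1+\mu,\,U_2,\,U_3\big)=\frac{1+2\pi}{3}, \tag{3.1}$$

*where $\pi=P(2U_{(3)}-U_{(1)}-U_{(2)}<\mu)$. If $\mu<0$, then (3.1) holds with $\pi=P(U_{(3)}+U_{(2)}-2U_{(1)}<|\mu|)$. In both cases,*

$$\pi\ge P\big(U_{(3)}-U_{(1)}\le\tfrac12|\mu|\big)\ge s(F,\mu)^3. \tag{3.2}$$

Each of the other two points is isolated with probability $(1-\pi)/3$. So, whichever population $Z$ comes from, $V_k$ is distributed as a vote that is correct with some probability $\pi_k\ge s_k^3$, and is otherwise drawn uniformly from $\{-1,0,1\}$.

3.3. *Exact minimax error.* Let $W_1,\ldots,W_p$ be independent, with

$$P(W_k=1)=\frac{1+2\delta_k^3}{3},\qquad P(W_k=0)=P(W_k=-1)=\frac{1-\delta_k^3}{3}.$$

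Put $W=\sum_kW_k$ and $\rho(\delta)=P(W<0)+\frac12P(W=0)$.

THEOREM 2. *If $m=n=1$, then for every $p\ge1$ and every $\delta\in[0,1]^p$,*

$$\inf\ \sup_{\mathcal C(\delta)}\ \mathrm{err}=\rho(\delta), \tag{3.3}$$

*where the infimum is over all classifiers, including those that are randomized or depend on $\delta$. Both error rates of the classifier (2.3) are at most $\rho(\delta)$ throughout $\mathcal C(\delta)$. Formula (3.3) remains true if each $F_k$ is required to have a symmetric, unimodal, compactly supported density.*

We have $E(W)=\Delta$ and $\mathrm{var}(W)=\frac23p+O(\Delta)$. Hoeffding's inequality and the central limit theorem therefore give

$$\rho(\delta)\le e^{-\Delta^2/(2p)},\qquad \rho(\delta)\to\Phi\big(-c\sqrt{3/2}\big)\quad\text{if }p^{-1/2}\Delta\to c\in[0,\infty]. \tag{3.4}$$

In particular, uniformly consistent classification is possible if and only if $p^{-1/2}\Delta\to\infty$.

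The cube reflects the worst case, and the classifier can do better for regular noise. If $F_k$ is normal with unknown variance $\sigma_k^2$, the first inequality in (3.2) gives $\pi_k\ge C\min(1,\mu_k^2/\sigma_k^2)$ for an absolute constant $C>0$. It then suffices that $p^{-1/2}\sum_k\min(1,\mu_k^2/\sigma_k^2)\to\infty$.

3.4. *Limits of nearest-neighbor methods.* Let $D:\mathbb R^p\times\mathbb R^p\to\mathbb R$ be any measurable function, possibly depending on $\delta$. The corresponding nearest-neighbor classifier chooses the $X$ population if $D(Z,X)<D(Z,Y)$, chooses the $Y$ population under the reverse inequality, and breaks ties with a fair coin.

We do not require $D$ to be a metric, or to be additive over components. Examples include kernel distances, the Hamming distance after thresholding at any fixed levels, and $\sum_k\log|z^{(k)}-x^{(k)}|$, which gives a rule that is free of units. Distances selected using all three vectors are not covered.

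THEOREM 3. *Let $m=n=1$.*

(a) *For every $p$, $\delta$ and $D$, the nearest-neighbor classifier satisfies*
$$\sup_{\mathcal C(\delta)}\mathrm{err}\ge\tfrac13\big(1-\max_k\delta_k^3\big).$$

(b) *If $\Delta=o(p)$ as $p\to\infty$, then*
$$\liminf_{p\to\infty}\ \inf_D\ \sup_{\mathcal C(\delta)}\mathrm{err}\ge\tfrac12.$$

Suppose all $\delta_k$ equal a fixed $d\in(0,1)$. The closest-pair rule applied to just one component has error at most $\frac12(1-d^3)$. By (a), no nearest-neighbor rule can reduce this guarantee by more than a third, however many components it uses, whereas the error of (2.3) decreases exponentially in $p$. By (b), throughout the range $p^{1/2}\ll\Delta\ll p$ the vote is uniformly consistent while nearest-neighbor rules are asymptotically useless in the worst case.

3.5. *Larger training samples.*

THEOREM 4. *Fix $m,n\ge1$. If $\delta$ has $N\le p/4$ entries equal to $d$ and the others equal to zero, where $N$ and $d$ may depend on $p$, and if $Nd^3=o(p^{1/2})$, then the minimax error over $\mathcal C(\delta)$ converges to $\frac12$.*

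Take $N\asymp p^{1-\beta}$ and $d=p^{-\alpha}$, with $0<\beta<1$ and $\alpha\ge0$. By (3.4) and Theorem 4, the classification boundary for all fixed $m$ and $n$ is

$$\beta+3\alpha=\tfrac12. \tag{3.5}$$

It is attained using only one training vector from each population.

Ignorance of the signs matters here. If all $\mu_k\ge0$, the statistic

$$\sum_k\big\{\mathrm{sgn}(Y^{(k)}-Z^{(k)})+\mathrm{sgn}(X^{(k)}-Z^{(k)})\big\}$$

has mean $\pm\sum_kP(|X^{(k)}-\tilde X^{(k)}|\le\mu_k)$, according to the origin of $Z$, where $\tilde X$ is an independent copy of $X$. The last sum is at least $\sum_ks_k^2$, and the variance is at most $4p$. Hence $\beta+2\alpha<\frac12$ suffices for one-sided shifts, and for $\alpha>0$ the two-sided problem is strictly harder.

3.6. *Very sparse shifts.* When $\beta>\frac12$, (3.5) shows that some comparability among components is indispensable. Fix $\beta\in(\frac12,1)$, $r\in(0,1)$ and $d\in(0,1]$. Let $\mathcal S$ be the class of models (2.1) for which:

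(3.6) at least $p^{1-\beta}$ components have strength at least $d$; and, for some $t_p>0$, every nonzero $\mu_k$ satisfies $|\mu_k|\ge8t_p$, and $\sum_kP(|X^{(k)}-\tilde X^{(k)}|>t_p)\le p^{1-r}$.

THEOREM 5. *If $r>2\beta-1$, then both error rates of the classifier (2.4) converge to zero uniformly over $\mathcal S$. If $r<2\beta-1$, then for all fixed $m$ and $n$ the minimax error over $\mathcal S$ converges to $\frac12$.*

Thus the line of Chan and Hall is the minimax boundary for $\mathcal S$. This class allows arbitrary centers, both signs and any fixed positive strength, and it involves no scalability or growth condition. The factor 8 has no effect on $r$ for Pareto tails. For exponentially decreasing tails it changes $r$ by a constant multiple, so Theorem 5 does not contain the theorems of [3].

3.7. *Dependent components.* Theorem 1 involves only marginal distributions. Suppose the vector $Y$ is distributed as $X+(\mu_1,\ldots,\mu_p)$, the marginals are continuous with strengths as in $\mathcal C(\delta)$, and the components of $X$ have strong mixing coefficients $\alpha_h$. The sequence of triples then has coefficients at most $3\alpha_h$ ([2], Section 5). The usual covariance inequality for bounded variables gives $|\mathrm{cov}(V_k,V_{k+h})|\le12\alpha_h$.

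By Chebyshev's inequality, both error rates of (2.3) are at most $p(1+24\sum_h\alpha_h)/\Delta^2$. The condition $p^{-1/2}\Delta\to\infty$ therefore remains sufficient when $\sum_h\alpha_h$ is bounded.

## 4. Technical arguments.

4.1. *Proof of Theorem 1.* By reflection we may assume $\mu\ge0$. Condition on the order statistics, and put $a=U_{(2)}-U_{(1)}$ and $b=U_{(3)}-U_{(2)}$. The shift is equally likely to be applied to each of the three points. A point is isolated exactly when it lies outside the interval spanned by the other two, at a distance exceeding the length of that interval. Ignoring null events:

- the top point, if shifted, is isolated exactly when $\mu>a-b$;
- the middle point, if shifted, is isolated exactly when $\mu>a+2b$;
- the bottom point, if shifted, is isolated exactly when $\mu<a-b$ or $\mu>a+2b$.

The three indicators sum to $1+2I(a+2b<\mu)$, which proves (3.1). Since $a>0$ almost surely, $a+b\le\mu/2$ implies $a+2b<\mu$. This proves the first inequality in (3.2). The second follows by requiring all three points to fall in one interval of length $\mu/2$. □

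4.2. *Least favorable distributions.* We construct priors under which a triple reveals almost nothing except which of its members is isolated. Distances between laws are in total variation. The following elementary fact will be used repeatedly:

(4.1) if $\tau$ is uniform on an interval of length $\ell$ and independent of a random element $\omega$, then the laws of $(\omega,\tau+b(\omega))$ and $(\omega,\tau)$ are within $E\min\{1,|b(\omega)|/\ell\}$.

Below, the variables $\xi,\xi_0,\xi_1,\ldots$ are uniform on $[-1,1]$, independent of one another and of everything else.

LEMMA 1. *Let $\eta\in(0,1)$ and let $K\ge6/\eta$ be an integer. There are random variables $\nu,\tau,L$ and a law $G_1$ on $\mathbb R^3$, symmetric in its last two coordinates, with the following properties. Here $G_i$ denotes $G_1$ with coordinates 1 and $i$ interchanged.*

(a) *If $j_1,j_2,j_3\in\{1,\ldots,K\}$ are distinct and $j_i$ is the largest, then the law of $(\nu+e^{\tau+Lj_l}\xi_l)_{l=1,2,3}$ is within $\eta$ of $G_i$.*

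(b) *For each $d\in[0,1]$ there is a prior $\Pi_d$ on pairs $(F,\mu)$, where $s(F,\mu)\ge d$ and $F$ has a symmetric, unimodal, compactly supported density, such that the following holds. If $(F,\mu)\sim\Pi_d$ and $U_1,U_2,U_3$ are then drawn independently from $F$, the laws of both $(U_1+\mu,U_2,U_3)$ and $(U_1,U_2+\mu,U_3+\mu)$ are within $\eta$ of*

$$d^3G_1+\tfrac13(1-d^3)(G_1+G_2+G_3). \tag{4.2}$$

PROOF. Let $\log L$, $\tau$ and $\nu$ be independent and uniform on $[A,2A]$, $[-B,B]$ and $[-B',B']$, respectively. Fix *levels* $j_1,j_2,j_3\in\{0,\ldots,K\}$, no two of which are both positive and equal. Put

$$U_l=\nu+e^{\tau+Lj_l}\xi_l,\qquad \mu=e^{\tau+L/2}\xi_0. \tag{4.3}$$

Let $(x_1,x_2,x_3)$ be either of the triples in (b) or, if all levels are positive, possibly $(U_1,U_2,U_3)$. Let $i$ be the index of the largest level, with $i=1$ if all levels are zero. Denote the other indices by $l<l'$, and write

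$$c=\tfrac12(x_l+x_{l'}),\quad x_l-x_{l'}=e^\tau f(L),\quad x_i-c=e^\tau\tilde f(L),\quad h(L)=\log|\tilde f(L)/f(L)|.$$

The functions $f$ and $\tilde f$ do not involve $\nu$ or $\tau$. The triple can be reconstructed from the five quantities

$$c,\qquad \tau+\log|f(L)|,\qquad h(L),\qquad \mathrm{sgn}\,f(L),\qquad \mathrm{sgn}\,\tilde f(L). \tag{4.4}$$

Define $G_i$ to be the law of the triple reconstructed when these are replaced by $\nu$, $\tau$, $L$ and two fair signs, all independent. The laws $G_i$ have the required symmetries.

The functions $f$ and $\tilde f$ are finite sums of exponentials in $L$. Write their leading terms as $\zeta e^{\gamma L}$ and $\tilde\zeta e^{\tilde\gamma L}$. If all levels are zero, then $\tilde\gamma=\frac12$, $\tilde\zeta=\pm\xi_0$, $\gamma=0$ and $\zeta=\xi_2-\xi_3$. Otherwise $\tilde\gamma=j_i>\gamma$ and $\tilde\zeta=\xi_i$, while $\zeta$ is, up to sign, another of the $\xi$'s or the difference of two others. In every case $\lambda=\tilde\gamma-\gamma>0$, and the signs of $\zeta$ and $\tilde\zeta$ are independent and fair.

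Condition on the $\xi$'s. Almost surely, for all large $L$ the signs in (4.4) are those of $\zeta$ and $\tilde\zeta$. Also $h(L)=\lambda L+O(1)$ and $h'(L)\to\lambda$. Hence $\phi(x)=\log h(e^x)$ satisfies $\phi(x)-x\to\log\lambda$ and $\phi'(x)\to1$. As $A\to\infty$, the density of $\phi(\log L)$ is therefore $\{1+o(1)\}/A$, uniformly on an interval whose endpoints are $A+O(1)$ and $2A+O(1)$. So the distance between the laws of $h(L)$ and $L$ tends to zero. By bounded convergence over the $\xi$'s, the law of the last three quantities in (4.4) approaches that of $L$ and two independent fair signs.

For fixed $A$, (4.1) lets us replace the second quantity in (4.4) by $\tau$, at a cost tending to zero as $B\to\infty$. For fixed $A$ and $B$, it lets us replace $c$ by $\nu$, at a cost tending to zero as $B'\to\infty$, because neither $c-\nu$ nor the other four quantities involve $\nu$.

There are only finitely many choices of levels and triples. We may therefore choose $A$, then $B$, then $B'$, so that in every case the triple is within $\eta/4$ of $G_i$, and also

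$$P\big(|\xi_0|e^{L/2}<4\big)\le\eta/4. \tag{4.5}$$

This proves (a).

For (b), let $P(J=0)=d$ and $P(J=j)=(1-d)/K$ for $1\le j\le K$. Let $F$ be the law of $\nu+e^{\tau+LJ}\xi$ given $(\nu,\tau,L)$, and take $\mu$ from (4.3). Then $F$ is a finite mixture of uniform distributions centered at $\nu$. Among three independent copies of $J$, two are positive and equal with probability at most $3/K\le\eta/2$. All three vanish with probability $d^3$, and then $i=1$. Otherwise, with ties broken at random, $i$ is uniform on $\{1,2,3\}$. Both triples are thus within $3\eta/4$ of (4.2).

Finally, condition the prior on $|\xi_0|e^{L/2}\ge4$, which costs at most $\eta/4$ by (4.5). On this event the interval $[\nu-e^\tau,\nu+e^\tau]$ has length at most $|\mu|/2$ and probability at least $d$. □

4.3. *Proof of Theorem 2.* Suppose $Z$ is from the $X$ population. By Theorem 1, $V_k$ is stochastically at least $W_{\sigma(k)}$, and so $T$ is stochastically at least $W$. If $Z$ is from the $Y$ population, the same holds for $-T$. Both error rates are therefore at most $\rho(\delta)$.

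For the lower bound, draw a permutation $\sigma$ uniformly, and then draw the pairs $(F_k,\mu_k)$ independently from $\Pi_{\delta_{\sigma(k)}}$. This prior is supported on $\mathcal C(\delta)$, and on densities of the stated form. Label the three coordinates of a triple by $X,Y,Z$. By Lemma 1, when $Z$ is from the $X$ population the law of the data is within $p\eta$ of the law generated as follows.

1. Given $\sigma$, form a set $\mathcal K$ by including each $k$ independently with probability $\delta_{\sigma(k)}^3$.
2. Put $i_k=Y$ for $k\in\mathcal K$, and draw the other $i_k$'s independently and uniformly from $\{X,Y,Z\}$.
3. Draw the $p$ triples independently from $G_{i_1},\ldots,G_{i_p}$.

When $Z$ is from the $Y$ population, the same is true with $i_k=X$ for $k\in\mathcal K$.

Step 3 does not depend on the origin of $Z$, so no classifier in this experiment does better than the Bayes rule based on $i_1,\ldots,i_p$. Since $\sigma$ is uniform, the probability that $\mathcal K$ equals a given set depends only on the size $j$ of that set; call it $w_j$. If a label sequence contains $n_X$ copies of $X$ and $n_Y$ copies of $Y$, its probabilities under the two origins are $\Lambda(n_Y)$ and $\Lambda(n_X)$, respectively, where

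$$\Lambda(u)=\sum_{j=0}^p\binom uj w_j\,3^{j-p}.$$

The function $\Lambda$ is nondecreasing on the nonnegative integers. Deciding by the sign of $n_Y-n_X$ is therefore a Bayes rule, and its error is $\rho(\delta)$. Thus every classifier has $\sup\mathrm{err}\ge\rho(\delta)-p\eta$. Let $\eta\to0$. □

4.4. *Proof of Theorem 3.* Given a linear order on the vertices of a directed graph, call an edge $(i,j)$ *forward* if $i$ precedes $j$, and *backward* otherwise. Suppose a directed graph on $\{1,\ldots,q\}$ has two properties:

(4.6) (i) in every linear order, at least a fraction $\kappa$ of the edges are backward; and (ii) there is a random linear order in which each edge is forward with probability exactly $\omega=(1+2\pi)/(2+\pi)$.

For (ii) it is enough to achieve a common probability $\omega_0\ge\omega$, since we can mix with a uniformly random order.

Take $K\ge q+1$ in Lemma 1. Consider a prior under which the pairs $(F_k,\mu_k)$ are independent, each drawn from $\Pi_d$ with its own, possibly random, $d$ satisfying $E(d^3)=\pi$. We claim that, for every $D$,

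$$\text{the prior mean of err is at least }\kappa-2p\eta. \tag{4.7}$$

List the data in the following order: the training vector from the population of $Z$, the other training vector, and $Z$. For either origin of $Z$, their law is within $p\eta$ of the law $\mathcal G$ under which the components are independent, each with distribution

$$\tfrac13\{(1-\pi)G_1+(1+2\pi)G_2+(1-\pi)G_3\}.$$

We now construct $p$-vectors $Z,Q_1,\ldots,Q_q$ on one probability space, independently across components. In each component, order $Q_1,\ldots,Q_q$ as in (4.6)(ii). Place $Z$ last with probability $(1-\pi)/3$, and first otherwise. Draw $(\nu,\tau,L)$, and give the object in position $j$ the value $\nu+e^{\tau+Lj}\xi_j$.

For an edge $(i,j)$, the last of $Q_i,Q_j,Z$ is $Z$ with probability $(1-\pi)/3$. It is $Q_j$ with probability $\omega(2+\pi)/3=(1+2\pi)/3$. By Lemma 1(a), the law of $(Q_i,Q_j,Z)$ is within $p\eta$ of $\mathcal G$.

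Order the vertices by increasing $D(Z,Q_i)$, breaking ties uniformly at random. An edge $(i,j)$ is backward exactly when the classifier errs on $(Q_i,Q_j,Z)$. At least a fraction $\kappa$ of the edges are backward in every realization. Taking expectations proves (4.7).

*Part* (a). Let $d=\max_k\delta_k$, which we may assume is less than 1, and let $\pi=d^3$. Use the directed cycle of length

$$q=\lceil(2+\pi)/(1-\pi)\rceil\le3/(1-\pi).$$

Every order has a backward edge, so we may take $\kappa=1/q$. Listing the cycle from a uniformly chosen starting point gives $\omega_0=1-1/q\ge\omega$. The prior $\Pi_d^{\otimes p}$ is supported on $\mathcal C(\delta)$. Now let $\eta\to0$ in (4.7).

*Part* (b). Fix an even $q$, and orient the edges of the complete graph by independent fair coins. Put $\kappa=\frac12-\{\log q/(q-1)\}^{1/2}$. By Hoeffding's inequality, a given order has less than a fraction $\kappa$ of backward edges with probability at most $q^{-q}<1/q!$. Some orientation therefore satisfies (4.6)(i).

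For (ii), start from a uniformly random order. Within each pair of positions $(1,2),(3,4),\ldots$, arrange the two vertices so that their edge is forward. Two given vertices share a pair with probability $1/(q-1)$, and so $\omega_0=\frac12+\frac1{2(q-1)}$.

Put $\varepsilon=1/(4q)$. Independently in each component, take $d=1$ with probability $\varepsilon$, and $d=\varepsilon$ otherwise. Then $\pi\le2\varepsilon$, and $\omega\le\frac12+\frac34\pi\le\omega_0$. At most $\Delta/\varepsilon^3=o(p)$ of the $\delta_k$'s exceed $\varepsilon$, while the number of components with $d=1$ is binomial with mean $\varepsilon p$. The prior probability of $\mathcal C(\delta)$ thus tends to 1. Taking $\eta=p^{-2}$ in (4.7) shows that the lower limit in (b) is at least $\kappa$. Let $q\to\infty$. □

4.5. *Proof of Theorem 4.* Put $q=m+n+1$ and $\varepsilon=2\max(N,p^{1/4})/p$, so that $\varepsilon\le\frac12$ for large $p$. Independently in each component, draw $\nu$ uniformly from $[0,1]$ and $\tau$ uniformly from $[-2B,-B]$. With probability $\varepsilon$, make the component a *signal*:

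$$F=(1-d)\,\mathrm N(0,1)+d\,\mathrm{Unif}[\nu,\nu+e^\tau],\qquad\mu=\pm2e^\tau,$$

where the sign is fair. Otherwise make it *null*:

$$F=\tfrac12\mathrm N(0,1)+\tfrac12\mathrm{Unif}[\nu-2e^\tau,\nu+3e^\tau],\qquad\mu=0.$$

Signals have strength at least $d$. With probability tending to 1 there are at least $N$ of them, so it suffices to show that the Bayes error tends to $\frac12$.

In each component, reveal the set $\mathcal A\subseteq\{1,\ldots,q\}$ of observations drawn from the uniform part. Deleting the shifts from the normal observations changes the law of the full data by $O(pe^{-B})$. After this change those observations carry no information, and we discard them.

The remaining observations are $\nu+e^\tau w_l$, for $l\in\mathcal A$. In a null component, $(w_l)$ is uniform on $[-2,3]^{\mathcal A}$. In a signal component it has a density bounded by 1 and supported in the same cube. For the two origins of $Z$, write the laws of $\mathcal A$ and the remaining observations as

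$$P_X=(1-\varepsilon)P_0+\varepsilon Q_X,\qquad P_Y=(1-\varepsilon)P_0+\varepsilon Q_Y,$$

where $P_0$ is the null law. The distribution of $\mathcal A$ is the same under $Q_X$ and $Q_Y$.

Suppose $|\mathcal A|=2$. The two values are determined by the first of them, the logarithm of their distance, and the sign of their difference. By (4.1), as $B\to\infty$ the first two quantities may be replaced by $\nu$ and $\tau$. The sign is independent of these, and is fair under both $Q_X$ and $Q_Y$ because $\mu$ has a fair sign. If $|\mathcal A|=1$, the single value may likewise be replaced by $\nu$. Hence the mass of $|P_X-P_Y|$ on $\{|\mathcal A|\le2\}$ tends to zero as $B\to\infty$. Choose $B=B(p)$ so that this mass and $e^{-B}$ are both at most $p^{-2}$.

A given set $\mathcal A$ with $|\mathcal A|\ge3$ has probability at most $d^3$ in a signal component, and probability $2^{-q}$ in a null component. The ratio of the densities of $(w_l)$ is at most $5^q$. So on $\{|\mathcal A|\ge3\}$ both $Q_X$ and $Q_Y$ are at most $10^qd^3P_0$, while $P_X$ and $P_Y$ are at least $\frac12P_0$. Consequently,

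$$\int\big(\sqrt{dP_X}-\sqrt{dP_Y}\big)^2\le p^{-2}+100^q\varepsilon^2d^6=o(p^{-1}).$$

Squared Hellinger distance is subadditive over independent components. The total variation distance between $P_X^{\otimes p}$ and $P_Y^{\otimes p}$ therefore tends to zero. □

4.6. *Proof of Theorem 5.* The main point is that thresholding below one eighth of the shift cannot reverse the direction of a vote.

LEMMA 2. *Suppose $Z$ is from the $X$ population. If $0\le t\le|\mu_k|/8$, then $E\{V_kI(R_k>t)\}\ge s_k^4/64$. If $\mu_k=0$, the expectation is zero for all $t$.*

PROOF. The second assertion follows by exchangeability. For the first, drop the index $k$ and assume, by reflection, that $\mu>0$. By Theorem 1 the expectation is at least $\pi-P(R\le t)$, so we may assume $t>0$. Let $G$ be the law of the shifted component, and put

$$f(y)=F[y-t,y+t],\qquad g(x)=G[x-t,x+t],\qquad h(x)=F[x-2t,x+2t].$$

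Then

$$P(R\le t)\le\int f^2\,dG=\iint_{|x-y|\le t}f(y)\,dF(x)\,dG(y).$$

On the domain of integration, $f(y)$ and $g(x)$ are almost everywhere positive, $f(y)\le h(x)$ and $g(x)\le h(y-\mu)$. Let $\lambda$ be any positive nondecreasing function. The arithmetic–geometric mean inequality gives

$$f(y)\le\frac{2\lambda(x)f(y)^2}{3g(x)}+\frac{g(x)^2}{3\lambda(x)^2f(y)}\le\frac{2\lambda(x)h(x)^2}{3g(x)}+\frac{h(y-\mu)^2}{3\lambda(y-t)^2f(y)}.$$

Integrating the first term over $y$ and the second over $x$, we obtain

$$P(R\le t)\le\int\big\{\tfrac23\lambda(u)+\tfrac13\lambda(u+\mu-t)^{-2}\big\}\,h(u)^2\,dF(u). \tag{4.8}$$

Choose $\mathcal I=[x_0-\mu/2,x_0]$ with $F(\mathcal I)=s$, and put $\eta=s/8$. Let $\lambda=1$ on $(-\infty,x_0]$ and $\lambda=1+\eta$ elsewhere. The factor in braces is at most $1+\eta^2$ everywhere, since $(1+\eta)^{-2}\le1-2\eta+3\eta^2$. On $\mathcal I$ it is at most $1-\eta/4$, since $(1+\eta)^{-2}\le1-3\eta/4$. Also $h\le s$, because $4t\le\mu/2$. Writing $H=\int h^2\,dF$ and $H_0=\int_{\mathcal I}h^2\,dF$, we deduce from (4.8) that

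$$P(R\le t)\le H+\eta^2s^2-\tfrac14\eta H_0.$$

Consider the event that $U_2$ and $U_3$ are both within $2t$ of $U_1$, and the event that all three lie in $\mathcal I$. Their probabilities are $H$ and $s^3$, and their intersection has probability at most $H_0$. Each implies that the range is at most $\mu/2$. By (3.2), $\pi\ge H+(s^3-H_0)_+$. Therefore

$$\pi-P(R\le t)\ge(s^3-H_0)_++\tfrac14\eta H_0-\eta^2s^2\ge\tfrac14\eta s^3-\eta^2s^2=s^4/64.\qquad\square$$

Assume $r>2\beta-1$. By symmetry we may suppose that $Z$ is from the $X$ population. Put $\Sigma=\sum_ks_k^4\ge d^4p^{1-\beta}$ and $v(t)=E\{S(t)^2\}$. Lemma 2 gives

$$E\{T(t)\}\ge\Sigma/64\qquad\text{for }0\le t\le t_p. \tag{4.9}$$

Let $b_k=P(|X^{(k)}-\tilde X^{(k)}|>t_p)$. If $\mu_k=0$, then $P(R_k>t_p)\le3b_k$. If $\mu_k\ne0$, then $1-b_k\le s_k$, so that either $2b_k\ge1$ or $16s_k^4\ge1$. Hence

$$v(t_p)\le3p^{1-r}+16\Sigma. \tag{4.10}$$

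The function $v$ is continuous and nonincreasing, with $v(0)=p$ and $v(\infty)=0$. Choose one point of $[0,\infty]$ at which it takes each of the values $0,\ldots,p$. At these points, apply Bernstein's inequality to the three counts $\#\{k:V_k=j,\ R_k>t\}$, for $j=-1,0,1$. The counts are monotone in $t$, and their means change by at most 1 between consecutive points. Thus, with probability $1-O(p^{-1})$, for all $t$,

$$|T(t)-ET(t)|+|S(t)^2-v(t)|\le C\big[\{v(t)\log p\}^{1/2}+\log p\big].$$

Here and below, $C$ denotes an absolute constant whose value may change. On this event $v\le2S^2+C\log p$ and $S^2\le2v+C\log p$, and so

$$|T(t)-ET(t)|\le C\{S(t)(\log p)^{1/2}+\log p\}. \tag{4.11}$$

Since $1-\beta>(1-r)/2$, it follows from (4.10) that $S(t_p)\log p$ and the right side of (4.11) at $t_p$ are both $o(\Sigma)$, uniformly over $\mathcal S$. By (4.9), the inequality in (2.4) holds at $t_p$ for large $p$, and so $\theta\le t_p$.

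At $\theta$ we have $S^2\ge|T|>S\log p$, whence $S>\log p$. For large $p$, (4.11) then shows that $|T-ET|<S\log p<|T|$ at $\theta$. Thus $T(\theta)$ has the sign of the mean function at $\theta$, which is positive by (4.9). This proves the first assertion.

If $r<2\beta-1$, put $p'=\lfloor p^{1-r}\rfloor$ and $N=\lceil p^{1-\beta}\rceil$, so that $N=o(\sqrt{p'})$. Use the prior of Section 4.5 on $p'$ components. All its nonzero shifts have size at least $8t_p$, where $t_p=e^{-2B}/4$. Let the remaining components be unshifted and uniform on $[0,t_p]$. Then (3.6) holds with probability tending to 1, and the Bayes error tends to $\frac12$. □
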